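\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\Fq}{\mathbb{F}_q}

\title{An Exact Graph Condition for Private and Resilient\\ Average Consensus in Broadcast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study average consensus with bounded integer states on a known, undirected, synchronous broadcast network of $n$ agents. A fixed set of at most $f$ agents is both malicious and curious. These attackers have unlimited computing power but hear only their neighbors. We determine exactly the graphs on which a randomized algorithm can make the benign agents agree, with arbitrarily small failure probability, on a value that the attackers can move no further than by misreporting their own states. The condition is the absence of a ``covered cut'', with the single exception of $K_{3,3}$ for $f=2$. On every such graph, and up to an arbitrarily small statistical error, our algorithm reveals only the partial sums that every exact averaging algorithm reveals to attackers who merely listen. The condition can be much weaker than $(2f+1)$-connectivity: for fixed $d\ge3$, almost every large $d$-regular network tolerates $d-2$ attackers, while deterministic algorithms tolerate at most $(d-1)/2$. The communication cost grows as $n^{O(f)}$. If agents may raise an alarm instead of giving an output, then $(f+1)$-connectivity is necessary and sufficient on non-complete graphs, with the same privacy, no false alarms and polynomial communication.
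\end{abstract}

\section{Introduction}

Average consensus is a basic step in distributed estimation, optimization and control. It faces two kinds of attackers. ``Malicious'' agents try to move the final value or to block agreement, and ``curious'' agents try to learn the initial states of others. The usual defenses pull in opposite directions. Security calls for checking what an agent sends, while privacy calls for masking it, and a mask that hides a state can also hide an attack.

On the side of security, Sundaram and Hadjicostis \cite{SH} showed that recovering all initial states despite $f$ malicious agents requires $(2f+1)$-connectivity, and that linear iterations then suffice. Pasqualetti et al.\ \cite{PBB} related detection to $(f+1)$-connectivity and identification to $(2f+1)$-connectivity. Yuan and Ishii \cite{YI} recover the average using two-hop information. Khan et al.\ \cite{KNV} proved that exact binary consensus under local broadcast is possible if and only if the minimum degree is at least $2f$ and the connectivity at least $\lfloor 3f/2\rfloor+1$. These results do not address privacy. On the side of privacy, Mo and Murray \cite{MM} mask the states with decaying noise, and Gupta et al.\ \cite{GKC} obtain information-theoretic privacy from private links. Both assume that the attackers follow the algorithm.

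Less is known when the same agents are malicious and curious. Sun and Mo \cite{SM} added a residual detector to the algorithm of \cite{MM}. Under a rank condition, they proved that consensus is reached if no alarm occurs, and they bounded the false alarm rate and the error in terms of the weights, the noise and the threshold. Ramos et al.\ \cite{RSTP} combine privacy and resilience for faulty agents whose states converge. Sabater et al.\ \cite{SBR} verify the agents' computations using cryptographic commitments and proofs. These works leave open the question behind \cite{SM}: on which broadcast networks can any algorithm, without cryptographic assumptions, be accurate, private and secure at once, and how much of one property must be given up for another?

The closest tools come from work on sending a single message. Franklin and Yung \cite{FY} derived privacy from transmissions that an eavesdropper does not hear. Franklin and Wright \cite{FW} used such transmissions as authentication keys. Renault and Tomala \cite{RT} then characterized reliable and secure transmission between two benign agents in a general graph; see also \cite{YD}. For $n>3f$, reliable transmission and the algorithm of \cite{LSP} already give agreement on disclosed values. In private averaging, however, every attacker is also a source, and its contribution must be bounded without being seen.

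The main contributions of this paper, for the model of Section 2, are as follows.
\begin{enumerate}
\item[(1)] We give a necessary and sufficient graph condition for resilient average consensus, for all $n$ and $f$ and over all randomized algorithms (Theorem \ref{main}). Unlike in \cite{SM}, the attackers cannot stop the computation by causing an alarm.
\item[(2)] We show that privacy adds nothing to this condition. Whenever resilience is possible at all, it is possible with the least leakage that exact averaging allows, up to an arbitrarily small error.
\item[(3)] We identify a parameter $\tau$, lying between the connectivity $\kappa$ and $2\kappa$, such that $\tau\ge2f+1$ is sufficient and $\tau\ge 2f$ is necessary (Corollary \ref{tau}). On random regular graphs of large fixed degree this nearly doubles the number of tolerable attackers.
\item[(4)] For detection, the goal of \cite{SM}, the exact condition is $\kappa\ge f+1$. There are then no false alarms, the leakage is again the least possible, and with high probability an undetected attack does no more than a false initial state could (Theorem \ref{detect}).
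\end{enumerate}

Section 2 describes the network and the attackers. Section 3 finds the unavoidable leakage and gives an algorithm that attains it. Section 4 treats detection and resilience. Section 5 contains examples and Section 6 concludes.

\textbf{Notations:} $N[S]$ is the set $S$ together with all its neighbors, $N[i]=N[\{i\}]$ and $N(i)=N[i]\setminus\{i\}$. $G[W]$ is the subgraph induced by $W$. A \emph{separator} is a set $W$ such that $G-W$ is disconnected. $\kappa$ is the least size of a separator, with $\kappa=\infty$ for a complete graph. $\Fq$ is the field of integers modulo a prime $q$. The \emph{distance} between two random variables is the total variation distance between their laws.

\section{Problem Formulation}

\subsection{Average Consensus}

Let $G=(V,E)$ be a connected undirected graph on $V=\{1,\dots,n\}$. Fix integers $1\le f<n$ and $M\ge1$. All agents know $G$, $f$ and $M$. Agent $i$ has an initial state $x_i\in\{0,\dots,M\}$; bounded real states take this form after quantization.

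Time is synchronous. At each time step each agent transmits one message or is silent. All its neighbors receive the same message and know who sent it. The agents have independent private randomness, and no shared keys or private links. An \emph{algorithm} specifies each message, and an output $y_i$, as measurable functions of the agent's state, its randomness and what it has heard. Our impossibility results allow real messages and outputs that are limits over infinite time. Our algorithms stop in finite time.

\subsection{Attack Models}

The attackers form an unknown set $F$ with $|F|\le f$, fixed before the run. The other agents are \emph{benign}.

\textit{Malicious attack:} The attackers coordinate and transmit arbitrary messages from the first step on. They may hear their neighbors' current messages before choosing their own.

\textit{Curious attack:} The attackers have unlimited computing power. Their \emph{view} consists of their own randomness and all transmissions of the agents in $N[F]$.

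Call a value $y$ \emph{admissible} if
\begin{equation}\label{adm}
0\le ny-\sum_{i\notin F}x_i\le |F|M .
\end{equation}
An admissible value is within $|F|M/n$ of the true average, and equals it if $F=\emptyset$. The range \eqref{adm} cannot be narrowed, since the attackers reach both of its ends by following the algorithm from false initial states.

\begin{definition}[Resilience And Detection]
An algorithm is \emph{$\delta$-resilient} if, for all states, all $F$ and all attacks, with probability at least $1-\delta$ all benign agents output the same admissible value.

An algorithm in which an agent may raise an alarm instead of giving an output is \emph{$\delta$-detecting} if the same holds for the benign agents that raise no alarm, and if an alarm has probability at most $\delta$ when $F=\emptyset$.
\end{definition}

\begin{definition}[Blocks And Privacy]
Delete from $G$ the set $F$ and every edge with both ends in $N[F]$. The components that remain are the \emph{blocks} of $F$. An algorithm is \emph{$\delta$-private} if, for all $F$ and all attacks, any two vectors of benign states with the same sum on each block give views at distance at most $\delta$.
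\end{definition}

\begin{remark}
A benign agent $j$ is a block by itself exactly when $N[j]\subseteq N[F]$. This is the condition for loss of privacy in \cite{MM,SM}.
\end{remark}

\section{Privacy Against Curious Attackers}

\subsection{Unavoidable Leakage}

We first show that the block sums cannot be hidden. The proof is a two-party argument of a kind that is standard in private computation; compare \cite{FY}.

\begin{theorem}\label{leak}
Suppose that all agents follow an algorithm in which each outputs the exact average with probability at least $1-\delta$. Let $F\ne\emptyset$, and let $x$ and $\tilde x$ have different sums on a block $K$ of $F$. Then the two views of $F$ are at distance at least $1-4\delta$.
\end{theorem}

\begin{proof}
Take the states in $K$ from $x$ or from $\tilde x$ according to a fair coin, and the states outside $K$ according to a second, independent coin. Let $\xi$ and $\xi'$ collect the states and randomness inside and outside $K$. Let $T$ be the sequence of transmissions of $N[F]$.

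Every edge leaving $K$ has both ends in $N[F]$. So each entry of $T$ is a function of the earlier entries and of only one of $\xi,\xi'$. By induction, $\xi$ and $\xi'$ are conditionally independent given any initial segment of $T$. By martingale convergence, they are so given $T$.

Let $\sigma$ and $\sigma'$ be the sums of the states inside and outside $K$. For $c\in F$, the variable $Z=ny_c-\sigma'$ is a function of $(\xi',T)$, and $\mathbb P[Z\ne\sigma]\le\delta$. The attackers can sample $Z^*$ from the conditional law of $Z$ given $T$. By conditional independence, $(Z^*,\sigma)$ has the law of $(Z,\sigma)$. Hence the conditional probabilities of $Z^*\ne\sigma$ under the four outcomes of the coins add up to at most $4\delta$. Two of these outcomes are $x$ and $\tilde x$, and they have different values of $\sigma$.
\end{proof}

\subsection{Privacy Preserving Consensus Algorithm}

In our algorithm an agent is masked by random vectors that are transmitted in its neighborhood. A mask transmitted by $j$ is known to all of $N[j]$, so these agents can vouch for any linear function of it. If they disagree, then $N[j]$ contains an attacker, who has heard the mask. The masks of $j$ can therefore be dropped with no loss of privacy.

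The range of a masked state is checked by a zero-knowledge test with linear queries, an idea taken from \cite{Prio,BBCGI}. Restarting after a dispute is in the spirit of \cite{HMP}.

Fix a prime $q>nM$ and let $L=\lceil\log_2(M+1)\rceil$. Put $\omega_l=2^{l-1}$ for $l<L$ and $\omega_L=M+1-2^{L-1}$. Then $\omega_1=1$, and the sums $\sum_l\omega_lb_l$ with $b_l\in\{0,1\}$ are exactly $0,\dots,M$. Fix one such representation of each state. A \emph{certificate} of that state is the vector $z$ over $\Fq$ with coordinates
\[
b_l,\qquad a_{lp},\qquad u_{lp}=a_{lp}(2b_l-1),\qquad v_{lp}=a_{lp}^2\qquad(1\le l\le L,\ 1\le p\le f+1),
\]
where the $a_{lp}$ are independent and uniform. For any vector $z$ of this format and any $t\in(\Fq\setminus\{0\})^{f+1}$, define the linear maps
\[
\ell(z)=\sum_l\omega_lb_l,\qquad \Lambda_tz=(g_{lp},h_{lp})_{l,p},\qquad g_{lp}=b_l+t_pa_{lp},\quad h_{lp}=t_pu_{lp}+t_p^2v_{lp}.
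\]
We say that $z$ \emph{passes} if $g_{lp}(g_{lp}-1)=h_{lp}$ for all $l,p$. A certificate always passes.

The algorithm uses \emph{announcement steps}, in which some agents each send a list of field elements to the whole network. A step \emph{succeeds} if all benign agents obtain the same list for each announcer, and the true list for each benign announcer. Otherwise it \emph{fails}. Section 4 implements these steps. There, what a benign agent does within a step depends only on the schedule, the values it announces, fresh randomness and what it hears during the step. Malformed or missing values are read as zero unless stated otherwise.

\begin{algorithm}\label{alg}
Start with the set of mask suppliers $S=V$, and run the following round with fresh randomness.
\begin{enumerate}
\item Each $j\in S$ transmits to its neighbors independent uniform vectors $r_{ji}$, one for each $i\in N[j]$.
\item Each agent $i$ draws a certificate $z_i$ of $x_i$ and announces $m_i=z_i-\sum_{j\in S\cap N[i]}r_{ji}$.
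\item Each agent $p\le f+1$ announces a uniform nonzero $t_p$. An announced zero is replaced by $1$.
\item For each $j\in S$, every member of $N[j]$ announces the report $(\Lambda_tr_{ji})_{i\in N[j]}$. All agents compute each $\Lambda_tz_i$ by linearity, and the set $Q$ of agents $i$ whose $z_i$ passes.
\item For each $j\in S$, every member of $N[j]$ announces the report $\sigma_j=\sum_{i\in N[j]\cap Q}\ell(r_{ji})$. All agents compute $\sum_{i\in Q}\ell(m_i)+\sum_{j\in S}\sigma_j$ in $\Fq$, read it as an integer in $[0,q)$, divide it by $n$ and output the result.
\end{enumerate}
If in Step 4 or 5 the reports for some $j$ are not all equal, the round ends at that point. Every such $j$ is removed from $S$, and a new round begins.
\end{algorithm}

There are at most $n+1$ rounds. If $j\notin N[F]$, then all of $N[j]$ is benign. So as long as no announcement step has failed,
\begin{equation}\label{keep}
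J:=V\setminus N[F]\subseteq S .
\end{equation}

\begin{lemma}\label{correct}
Suppose that every degree is at least $f$. The probability that all announcement steps succeed and the common output is not admissible is at most $2|F|(n+1)/(q-1)$.
\end{lemma}

\begin{proof}
For an attacker $i$, define $z_i=m_i+\sum_{j\in S\cap N[i]}r_{ji}$ from the agreed $m_i$ and the masks actually transmitted. This vector is fixed before Step 3. Each $N[j]$ contains a benign agent, so unanimous reports are true. Hence the last round evaluates each $\Lambda_tz_i$ correctly, puts every benign agent in $Q$, and computes $\sum_{i\in Q}\ell(z_i)$.

Some agent $p\le f+1$ is benign. If $z_i$ has a coordinate $b_l\notin\{0,1\}$, then $g_{lp}(g_{lp}-1)-h_{lp}$ is a polynomial in $t_p$ of degree at most $2$ with nonzero constant term. So $z_i$ passes with probability at most $2/(q-1)$. Take a union bound over attackers and rounds. Outside the resulting event, $\ell(z_i)\in\{0,\dots,M\}$ for all $i\in Q$. Since $q>nM$, this gives \eqref{adm}.
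\end{proof}

\begin{theorem}\label{private}
Suppose that, for all states and attacks, the probability that some announcement step fails is at most $\delta$. Then Algorithm \ref{alg} is $\delta$-private.
\end{theorem}

\begin{proof}
Let $x$ and $\tilde x$ have the same block sums. Fix all randomness except the masks supplied by $J$ and the coordinates $a_{lp}$ of benign agents. Define the \emph{record} to consist of all values announced by benign agents and all transmissions in the network, except the masks transmitted by $J$. It is cut off at the end of the first failed step. The record shows whether a step has failed, and if none has, it contains the view. So it suffices to show that it has the same law under $x$ and $\tilde x$.

We argue round by round, conditioning on the earlier record. By \eqref{keep}, every $j\in J$ supplies masks. If Step 5 is reached, then $N[j]\subseteq Q$ for these $j$, because a benign agent reports on all of its own masks and therefore passes. Thus the record of the round is a function of
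\[
\Theta_t=\Big((m_i)_{i\notin F},\ \ (\Lambda_tr_{ji})_{j\in J,\,i\in N[j]},\ \ \big(\textstyle\sum_{i\in N[j]}\ell(r_{ji})\big)_{j\in J}\Big).
\]
Here $t$ is a function of the first component; put $t=(1,\dots,1)$ if no $t$ is agreed. The probability of any value $\theta$ is therefore $\mathbb P[\Theta_t=\theta]$ for the constant $t$ that $\theta$ determines. It remains to show that, for each constant $t$, the law of $\Theta_t$ is the same under $x$ and $\tilde x$.

For benign $i$, couple $z_i$ with a certificate $\tilde z_i$ of $\tilde x_i$ by setting $\tilde a_{lp}=a_{lp}+(b_l-\tilde b_l)/t_p$. This keeps each $g_{lp}$ unchanged, and hence each $h_{lp}$, so $\tilde z_i-z_i\in\ker\Lambda_t$. Let $e$ be the vector with $b_1=1$, $a_{1p}=-1/t_p$ and all other coordinates zero. Then $e\in\ker\Lambda_t$ and $\ell(e)=1$.

If $\{i\}$ is a block, then $\tilde z_i=z_i$ and $i$ has no supplier in $J$. For a larger block $K$, form the bipartite graph between a copy of $J\cap K$ and a copy of $K$ that joins $j$ to each $i\in N[j]$. It is connected, by the definition of a block. Since $\sum_{i\in K}(\tilde x_i-x_i)=0$, removing the leaves of a spanning tree one at a time gives scalars $\phi_{ji}$ on its edges with
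\[
\sum_j\phi_{ji}=\tilde x_i-x_i\quad(i\in K),\qquad \sum_i\phi_{ji}=0\quad(j\in J\cap K).
\]
Put $\Delta_{ji}=\phi_{ji}e$. For each $i\in K$, add to one of the vectors $\Delta_{ji}$ the vector $\tilde z_i-z_i-(\tilde x_i-x_i)e$, which lies in $\ker\Lambda_t\cap\ker\ell$. Then
\[
\sum_j\Delta_{ji}=\tilde z_i-z_i,\qquad \Lambda_t\Delta_{ji}=0,\qquad \sum_i\ell(\Delta_{ji})=0 .
\]
The shifts $\Delta_{ji}$ do not depend on the masks. So the vectors $\tilde r_{ji}=r_{ji}+\Delta_{ji}$ are uniform, mutually independent and independent of the certificates. The three identities say that $(\tilde z,\tilde r)$ and $(z,r)$ give the same $\Theta_t$.
\end{proof}

\section{Security Against Malicious Attackers}

In this section we implement the announcement steps, first with alarms and then without. In each case we show that the graph condition we use is necessary for every algorithm.

\subsection{Attack Detector}

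\begin{theorem}\label{detect}
If a $\delta$-detecting algorithm exists for some $\delta<1/3$, then $\kappa\ge f+1$. Conversely, if $\kappa\ge f+1$, then for every $\delta\in(0,1)$ there is a $\delta$-detecting, $0$-private algorithm that never raises a false alarm. Its communication is polynomial in $n$ and $\log(2M/\delta)$.
\end{theorem}

\begin{proof}
Let $W$ be a separator with $|W|\le f$, let $A$ be a component of $G-W$, and let $b\notin A\cup W$. Give $A\cup W$ the state $M$ and the other agents the state $0$. Without attackers, $b$ outputs $(|A|+|W|)M/n$ with probability at least $1-2\delta$. Now let $F=W$ and let all benign states be $0$. The attackers ignore the real $A$ and simulate $A\cup W$ with states $M$. Agent $b$ sees the same distribution as before, but that output is now inadmissible. Hence $1-2\delta\le\delta$.

For the converse, run Algorithm \ref{alg} with the following rules. A running agent transmits at every time step, using a dummy symbol if necessary. As soon as a neighbor is silent, it raises an alarm and stays silent from then on. In an announcement step, each list is relayed along a fixed spanning tree rooted at its announcer. Every agent then transmits all the lists it holds, and raises an alarm and falls silent if a neighbor's lists differ from its own. The step ends with $n$ idle time steps.

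The graph $G-F$ is connected. So if a benign agent is still running after the idle steps, then every benign agent passed the comparison, and the announcement succeeded. Every degree is at least $f$, so Lemma \ref{correct} gives $\delta$-detection once $q>1+2f(n+1)/\delta$. Without attackers there is no alarm.

For privacy, let silent agents draw their masks and certificates anyway. An agent announces $m_i$ only if no neighbor was silent in Step 1, so no mask supplied by $J$ is ever omitted from it. The whole record of a round is thus still a function of $\Theta_t$. No benign agent transmits after a failed step, so no cutoff is needed. The proof of Theorem \ref{private} then gives distance $0$.
\end{proof}

\subsection{Covered Cuts}

To avoid alarms, the agents must decide between two suspected sets of attackers. The obstruction is a cut that both sets can hear.

\begin{definition}[Covered Cut]
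A \emph{covered cut} is a partition $V=A\cup W\cup B$, with $A$ and $B$ nonempty and no edge between them, together with sets $F_1,F_2$ such that
\begin{enumerate}
\item $W=F_1\cup F_2$ and $|F_1|,|F_2|\le f$;
\item every agent with a neighbor in $A$ and a neighbor in $B$ lies in $H:=W\cap N[F_1]\cap N[F_2]$.
\end{enumerate}
The sets $F_1$ and $F_2$ may overlap. The cut is \emph{wide} if $\max(|A|,|B|)>|F_1\cap F_2|$.
\end{definition}

A graph with $\kappa\ge2f+1$ has no covered cut. A graph with $\kappa\le f$ has one, with $F_1=F_2$. The next two lemmas handle the range $n\le3f$, where classical Byzantine agreement is not available.

\begin{lemma}\label{star}
Suppose that $G[W]$ has no isolated vertex. Then $W=F_1\cup F_2$ with $W\subseteq N[F_1]\cap N[F_2]$, $|F_1\cap F_2|\le1$ and $|F_1|,|F_2|\le\lceil(|W|+1)/2\rceil$.
\end{lemma}

\begin{proof}
An edge-minimal spanning subgraph of $G[W]$ without isolated vertices is a disjoint union of stars. Start with the centers in $F_1$ and the leaves in $F_2$. Treat the stars in turn: add the center to $F_2$, move its leaves to $F_1$ one at a time, and remove the center from $F_1$. At all times $W\subseteq N[F_1]\cap N[F_2]$ and $|F_1\cap F_2|\le1$. The difference $|F_1|-|F_2|$ starts at most $0$, ends at least $0$, and rises by at most $2$ per move. Stop when it is $0$ or $1$, and use $|F_1|+|F_2|\le|W|+1$.
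\end{proof}

\begin{lemma}\label{dense}
Let $G$ be non-complete with $\kappa\ge f+1$, $n\le3f$ and minimum degree $d\le2f-1$. Then $G$ has a wide covered cut, or $(G,f)=(K_{3,3},2)$.
\end{lemma}

\begin{proof}
We have $d\ge f+1$, so $f\ge2$. Let $a$ have degree $d$, and put $R=V\setminus N[a]\ne\emptyset$. Let $I$ be the set of isolated vertices of $G[N(a)]$. Unless stated otherwise, we take $A=\{a\}$ and $B=R\setminus W$.

\emph{Case 1: $I=\emptyset$.} Take $W=N(a)$. If $|R|\ge2$, apply Lemma \ref{star}. If $|R|=1$, then every vertex has at most one non-neighbor. For $d\ge4$, split $W$ into disjoint sets $F_1,F_2$ with sizes between $2$ and $f$. For $d=3$, let $F_1$ consist of a vertex of $W$ adjacent to the other two, and let $F_2$ consist of those two.

In the remaining cases $I\neq\emptyset$. A vertex of $I$ has at least $d-1$ neighbors in $R$. So it has at most $k:=|R|-d+1=n-2d$ non-neighbors in $R$, and $k\ge0$.

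\emph{Case 2: $I\ne\emptyset$ and $f\ge3$.} Let $P$ be a smallest subset of $R$ in which every vertex of $I$ has a neighbor. Then $|P|\le k+1$. For $W=N(a)\cup P$, the graph $G[W]$ has no isolated vertex, and
\[
|B|\ge d-2\ge2,\qquad |W|\le n-d+1\le2f .
\]
Lemma \ref{star} gives the cut unless $|W|=2f$. In that event $d=f+1$, $k=f-2$, $|R|=2f-2$ and $|P|=k+1$. By the choice of $P$, every $k$-subset of $R$ is the set of non-neighbors in $R$ of some vertex of $I$. Hence
\[
2f-2\le\binom{2f-2}{f-2}\le|I|\le f+1 .
\]
This forces $f=3$, $N(a)=I=\{u_1,\dots,u_4\}$ and $R=\{p_1,\dots,p_4\}$, where $u_i$ is adjacent to $p_j$ exactly when $i\ne j$. Take $F_1=\{u_1,u_2,p_1\}$ and $F_2=\{u_3,u_4,p_3\}$.

\emph{Case 3: $I\ne\emptyset$ and $f=2$.} Here $d=3$, $n=6$ and $k=0$. Write $R=\{p,p'\}$ and $N(a)=\{u,v,w\}$ with $w\in I$. If $uv$ is an edge, take $F_1=\{u,w\}$ and $F_2=\{v,p\}$. Otherwise $G$ is $K_{3,3}$, possibly with the extra edge $pp'$. If that edge is present, take $F_1=\{a,p\}$, $F_2=\{a,p'\}$, $A=\{u,v\}$ and $B=\{w\}$.
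\end{proof}

\subsection{Indistinguishable Attacks}

The next two lemmas use the method of Fischer et al.\ \cite{FLM}, in which one system of processes is read as several runs of the algorithm. Here we must also check that the attackers hear every message that their simulation needs.

\begin{lemma}\label{two}
If $G$ has a wide covered cut, then no algorithm is $\delta$-resilient with $\delta<1/2$.
\end{lemma}

\begin{proof}
Assume $|A|>|F_1\cap F_2|$. Let $T$ be the set of agents of $W\setminus H$ with a neighbor in $A$, and put $D=A\cup T$. No agent of $B$ has a neighbor in $D$. Form a system with two processes $v^1,v^2$ for each $v\in D$ and a single process for each other agent.
\begin{itemize}
\item The processes of $F_1\cap F_2$ are silent, and so is $v^k$ for $v\in T\cap F_k$. All other processes run the algorithm with independent randomness.
\item From a neighbor $u\in D$, a process $v^k$ hears $u^k$. A single process in $F_2\setminus F_1$ hears $u^1$, and one in $F_1\setminus F_2$ hears $u^2$. From a neighbor outside $D$, every process hears the single process.
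\item The initial state is $M$ for $v^2$ with $v\in A$, and for the running processes of $F_1\setminus F_2$. It is $0$ otherwise.
\end{itemize}

We claim that the attackers $F_1$ can make the benign agents behave jointly as their single processes and their copies $v^1$. To do so, they simulate all copies $v^2$ and the single processes of $F_1$. The members of $F_1\setminus T$ transmit the messages of their single processes, and those of $F_1\cap T$ are silent. Each simulated process that is not silent belongs to an agent of $F_1$ or of $A$. The neighbors of $F_1$ lie in $N[F_1]$, and the neighbors of $A$ lie in $D$ or in $H\subseteq N[F_1]$. So every message that the simulation needs is simulated or heard, which proves the claim. In the same way, the attackers $F_2$ can make the benign agents behave as their single processes and their copies $v^2$.

Let $b\in B$. Its output has the same law in both runs. The first run requires $ny_b\le|F_1|M$. The second requires $ny_b\ge(|A|+|F_1\setminus F_2|)M>|F_1|M$. One of these fails with probability at least $1/2$.
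\end{proof}

\begin{lemma}\label{three}
For $(G,f)=(K_{3,3},2)$, no algorithm is $\delta$-resilient with $\delta<1/3$.
\end{lemma}

\begin{proof}
Let the sides be $\{1,2,3\}$ and $\{4,5,6\}$. Run the processes $1',4',5,6$ with state $0$ and the processes $1'',4'',2,3$ with state $M$. Processes $5,6$ hear $1'$, and processes $2,3$ hear $4''$. Processes $1'$ and $4'$ hear each other, as do $1''$ and $4''$. Every process also hears its neighbors among $2,3,5,6$.

The attackers $\{1,4\}$ can simulate the four copies and transmit as $1'$ and $4''$. This run requires $y_2=y_5$. The attackers $\{2,3\}$ hear $5$ and $6$, so they can simulate $1'',4'',2,3$ while the benign agents act as $1',4',5,6$. This run requires $6y_5\le2M$. Symmetrically, the run with attackers $\{5,6\}$ requires $6y_2\ge4M$. The three requirements cannot hold together.
\end{proof}

\subsection{Resilient Consensus}

The following lemma is essentially the reliability result of Renault and Tomala \cite{RT}, which builds on the authentication idea of \cite{FW}. We prove it in the form that we need.

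\begin{lemma}\label{send}
Suppose that $G$ has no covered cut. Any agent $s$ can send an element of $\Fq$ to any other agent $b$ using $n^{O(f)}$ transmissions of field elements. If both are benign, the error probability is at most $n^{f+1}/q$.
\end{lemma}

\begin{proof}
Call a subset of $V\setminus\{s,b\}$ with at most $f$ elements a \emph{suspect}. Fix suspects $F_1,F_2$, possibly equal. We first give a procedure that works when $F$ is one of the two.

Put $W=F_1\cup F_2$. Say that two agents outside $W$ are \emph{linked} if they are adjacent, or if they have a common neighbor $v\in W$ outside $N[F_1]\cap N[F_2]$. A chain of links joins $s$ to $b$, since otherwise the agents reachable from $s$ would be the side $A$ of a covered cut. We pass the value $\mu$ along a shortest chain. Between adjacent agents it is sent directly.

Consider a link from $a$ to $c$ through $v$, and say $v\notin N[F_1]$. Agent $v$ transmits a uniform key $(\alpha,\beta)\in\Fq^2$. Agent $a$ sends $(\mu,\alpha\mu+\beta)$ to $c$ along a path in $G-F_2$, and sends $\mu$ along a path in $G-F_1$. Both paths exist because $\kappa\ge f+1$. If the pair $(\mu',\theta')$ that arrives on the first path satisfies $\theta'=\alpha\mu'+\beta$, then $c$ adopts $\mu'$. Otherwise it adopts the value from the second path.

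If $F=F_2$, the first path is benign. Agents $a$ and $c$ heard the same key, even though $v$ is an attacker, so $c$ adopts $\mu$. If $F=F_1$, the second path is benign and the attackers did not hear the key. Given $\alpha\mu+\beta$, the element $\alpha$ is uniform. So a pair with $\mu'\ne\mu$ is accepted with probability at most $1/q$.

Run this procedure for every unordered pair of suspects, and let $\mu(F_1,F_2)$ be the result at $b$. Agent $b$ looks for a suspect $F_1$ such that $\mu(F_1,F_2)$ is the same for all $F_2$, and adopts that value; if there is none, it adopts zero. There are at most $n^f$ suspects. So, except with probability $n^{f+1}/q$, every $\mu(F,F_2)$ is correct. Then $F$ qualifies, and any qualifying $F_1$ gives the correct value $\mu(F_1,F)$.
\end{proof}

\begin{theorem}\label{main}
In the model of Section 2, the following statements are equivalent:
\begin{enumerate}
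\item some algorithm is $\delta$-resilient for some $\delta<1/3$;
\item for every $\delta\in(0,1)$, some finite-time algorithm is both $\delta$-resilient and $\delta$-private;
\item $G$ has no covered cut, and $(G,f)\ne(K_{3,3},2)$.
\end{enumerate}
The algorithm in statement 2 can be chosen to transmit $n^{O(f)}\log^2(2M/\delta)$ bits.
\end{theorem}

\begin{proof}
Let $d$ be the minimum degree. The implication $2\Rightarrow1$ is immediate.

($1\Rightarrow3$): A complete graph satisfies statement 3, so let $G$ be non-complete. A resilient algorithm is also detecting, so $\kappa\ge f+1$ by Theorem \ref{detect}. Lemma \ref{three} excludes $(K_{3,3},2)$, and Lemma \ref{two} excludes wide covered cuts. By Lemma \ref{dense}, $n>3f$ or $d\ge2f$.

Suppose that a covered cut exists, and put $c=|F_1\cap F_2|\le f$. Then $|W|\le2f-c$. If $n>3f$, then $|A|+|B|>f+c\ge2c$. If $d\ge2f$, then $|A|\ge d+1-|W|>c$. In both cases the cut is wide, a contradiction.

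($3\Rightarrow2$): We have $\kappa\ge f+1$, and hence $d\ge f$. By Lemma \ref{dense}, one of three cases holds. In each we describe how an agent $s$ announces a field element.
\begin{itemize}
\item $G$ is complete. Agent $s$ transmits the element.
\item $d\ge2f$. Agent $s$ transmits the element, and each member of $N[s]$ sends it to every agent by Lemma \ref{send}. Every agent takes the majority. The benign members of $N[s]$ form a majority and hold the same value, even if $s$ is an attacker.
\item $n>3f$. Lamport et al.\ \cite{LSP} give a deterministic algorithm for $n>3f$ agents with reliable pairwise channels. Using $n^{O(f)}$ messages, it makes all benign agents agree on a value, which is the sender's value if the sender is benign. Run it over the channels of Lemma \ref{send}.
\end{itemize}
An announcement succeeds unless some use of Lemma \ref{send} between benign agents errs. Algorithm \ref{alg} makes at most $n^{O(f)}L$ such uses. So there is a prime $q>nM$, with $q\le n^{O(f)}M/\delta$, for which both the probability of a failed step and the bound of Lemma \ref{correct} are at most $\delta/2$. Lemma \ref{correct} now gives resilience, and Theorem \ref{private} gives privacy.
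\end{proof}

\begin{remark}
The exception is not redundant. In a cut of $K_{3,3}$, the sets $A$ and $B$ lie on one side, and all three vertices of the other side are adjacent to both. A set of at most two agents that hears these three contains at most one of them. So $K_{3,3}$ has no covered cut for $f=2$.
\end{remark}

\begin{remark}\label{det}
If the algorithm is deterministic, the attackers can compute in advance all messages of the system in Lemma \ref{two}. If they hear the whole network, they receive all the messages they need. In either case the proof applies, with $D=A$, to any separator of size at most $2f$ split into disjoint sets $F_1,F_2$. Then $\kappa\ge2f+1$ is necessary. Resilience below this bound thus rests on unheard random transmissions, the same resource that gives privacy.
\end{remark}

The condition is nearly captured by one number. Define the \emph{weight} of a separator $W$ as $|W|$ plus the number of isolated vertices of $G[W]$. Let $\tau$ be the least weight of a separator, so that $\kappa\le\tau\le2\kappa$.

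\begin{corollary}\label{tau}
The statements of Theorem \ref{main} hold if $\tau\ge2f+1$, and fail if $\tau\le2f-1$.
\end{corollary}

\begin{proof}
Let $W$ be a separator of weight at most $2f-1$. Apply Lemma \ref{star} to its non-isolated vertices, and add the isolated ones to both $F_1$ and $F_2$. Each set then has at most $f$ elements, and we obtain a covered cut.

Conversely, take a covered cut. Let $T_A$ and $T_B$ be the sets of agents of $W\setminus H$ with a neighbor in $A$ and in $B$, respectively. They are disjoint; say $|T_A|\le|T_B|$. The set $H\cup T_A$ separates $A$ from $B$. An agent of $H$ that lies in only one of $F_1,F_2$ has a neighbor in the other, and this neighbor is also in $H$. So the weight of $H\cup T_A$ is at most
\[
|H|+|F_1\cap F_2|+2|T_A|\le|W|+|F_1\cap F_2|\le2f .
\]
Finally, $\tau(K_{3,3})=4$, so the exception does not arise when $\tau\ge2f+1$.
\end{proof}

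\section{Examples}

First let $f=1$. A separator of weight at most $2$ is a single agent or a pair of adjacent agents, and each gives a covered cut. So one attacker can be tolerated exactly when there is no such separator. In particular, every ring tolerates one attacker.

Consider the ring $1$--$2$--$3$--$4$--$1$ with attacker $3$, the example of \cite{SM}. Since $\kappa=2$, no deterministic algorithm is resilient on it. With the algorithm of Theorem \ref{main}, except with probability $\delta$, agents $1,2,4$ agree on the average of their three states and some value in $\{0,\dots,M\}$. They form a single block. So, up to distance $\delta$, agent $3$ learns only $x_1+x_2+x_4$, which the average itself would tell it.

The gain is close to a factor of two on typical regular networks of large fixed degree.

\begin{theorem}
Fix $d\ge3$, and let $G$ be a uniformly random $d$-regular graph on $n$ vertices, with $dn$ even. With probability tending to $1$ as $n\to\infty$, the statements of Theorem \ref{main} hold for $f=d-2$, and every set of at most $d-2$ attackers has a single block.
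\end{theorem}

\begin{proof}
We use two standard properties that hold with probability tending to $1$ \cite{B1,B2}. First, for some $h=h(d)>0$, at least $h|A|$ edges leave every set $A$ with $|A|\le n/2$. Second, for any fixed bound, no subgraph whose order is within that bound has more edges than vertices. Write $e(A)$ for the number of edges inside $A$. For nonempty $A$ of bounded size we have $e(A)\le|A|$, and $e(A)\le|A|-1$ if $|A|\le2$. Hence
\begin{equation}\label{small}
(d-1)|A|-e(A)\ge d-1 .
\end{equation}

Let $W$ be a separator with $|W|\le2d$, and let $G[W]$ have $c$ components. By the first property, the smallest component $A$ of $G-W$ has bounded size. Counting edges in $G[A\cup W]$ gives
\[
d|A|-e(A)+|W|-c\le|A|+|W| .
\]
So $c\ge d-1$ by \eqref{small}. Each component of $G[W]$ contributes at least $2$ to the weight. Thus $\tau\ge2d-2$, and Corollary \ref{tau} applies.

Now suppose that a set $F$ with $|F|\le d-2$ has at least two blocks, and let $A$ be the smallest. Every edge leaving $A$ ends in $N[F]$, so $A$ has bounded size. Let $C$ be the set of benign neighbors of $A$ outside $A$. Each of them has an edge to $F$. Counting edges in $G[A\cup C\cup F]$ gives
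\[
d|A|-e(A)+|C|\le|A|+|C|+|F| .
\]
So $|F|\ge d-1$ by \eqref{small}, a contradiction.
\end{proof}

These graphs have $\kappa\le d$. By Theorem \ref{detect}, no algorithm can even detect $d$ attackers on them. By Remark \ref{det}, deterministic algorithms tolerate at most $\lfloor(d-1)/2\rfloor$.

\section{Conclusion}

For bounded integer states on known, undirected, synchronous broadcast networks, we have found the exact graph conditions for detecting and for tolerating a fixed set of attackers who hear only their neighbors. In both problems, the least possible leakage is attained without strengthening the condition and without enlarging the error. The detector needs polynomial communication, but the resilient algorithm is polynomial only for fixed $f$. We do not know whether this dependence on $f$ can be removed.

\end{document}
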